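# On turning points without jumps in double one-parametric optimization problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mbunga proved that, for his embeddings of double quadratic problems, every turning point without a possibility to jump is a turning point in negative direction, provided that the embedding is regular in the sense of Jongen, Jonker and Twilt. We give a short proof under the same assumptions. It rests on the fact that the feasible sets shrink as the parameter grows while the objective stays fixed. It needs no implicit functions, auxiliary optimization problem or second derivatives.

**Keywords:** parametric optimization, pathfollowing methods, jumps, generalized critical point, turning point in negative direction

## 1 Introduction

The double quadratic problems of Mbunga [6] have the form

$$\min\{f(x)\mid g_j(x)\le 0,\ j=1,\dots,m\},\qquad f(x)=(x-x^o)^TD(x-x^o),$$

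with $D$ positive definite. The functions $g_1,\dots,g_s$ are affine, and $g_{s+1}$ is concave quadratic. In problem $(P_2)$ we have $m=s+1$. In problem $(P_1)$ we have $m=s+3$, and $g_{s+2},g_{s+3}$ are convex quadratic.

**Starting situation**

In both problems the starting point $x^o$ violates the last constraint (condition (C2) of [6]):

$$c:=g_m(x^o)>0. \tag{C}$$

Both embeddings of [6] can therefore be written as

$$P(t):\qquad \min\{f(x)\mid x\in M(t)\},\qquad M(t):=\{x\in\mathbb R^n\mid g_j(x,t)\le0,\ j=1,\dots,m\},$$

where $t\le1$ and

$$g_j(x,t):=g_j(x)\quad(j<m),\qquad g_m(x,t):=g_m(x)+(t-1)c.$$

The main result of [6], its Theorem 5, says that a turning point of a regular embedding at which no jump is available is in negative direction. Its proof adapts an argument of Gómez Bofill [2], which we know through the account in [6]. For points of Type 5, it solves a reduced Lagrange system by the Implicit Function Theorem and differentiates the omitted constraint along the solution. For points of Type 4, it optimizes $t$ over the solution set of a Fritz John system and computes the restricted Hessian of this new problem. For the sign of that Hessian it refers to [2].

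We replace both computations by comparisons of feasible sets. That these sets are nested is noted in [6, Theorem 1], but is not used there to prove Theorem 5. The picture of a feasible component contracting to a point comes from the work on jumps by Guddat, Jongen and Nowack [4] and Guddat, Guerra Vasquez and Jongen [3]. We prove the part of this picture that we need.

Section 2 contains the definitions. Section 3 contains the proof, a supplement on arbitrary branches of critical points, and an example. The separate genericity result [6, Theorem 6] is not treated here.

## 2 Theoretical Background

For $\bar z=(\bar x,\bar t)$ with $\bar x\in M(\bar t)$, let $J_o(\bar z):=\{j\mid g_j(\bar z)=0\}$. The point $\bar z$ is a *generalized critical point* (g.c. point) if the vectors $Df(\bar x)$ and $Dg_j(\bar x)$, $j\in J_o(\bar z)$, are linearly dependent. We write $\Sigma_{gc}$ for the set of g.c. points. It contains the set $\Sigma_{loc}$ of all $(x,t)$ such that $x$ is a local minimizer of $P(t)$.

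The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at $\bar z$ if some vector $v$ satisfies $Dg_j(\bar x)v<0$ for all $j\in J_o(\bar z)$.

The embedding is *JJT-regular* if each g.c. point belongs to one of the five types of Jongen, Jonker and Twilt [5] (see also [3, Section 2.5]). The proof of Theorem 1 uses only the following part of the definition of Type 5.

- **(5a)** $|J_o(\bar z)|=n+1$, and the vectors $D_{(x,t)}g_j(\bar z)\in\mathbb R^{n+1}$, $j\in J_o(\bar z)$, are linearly independent.
- **(5b)** In a nontrivial relation $\sum_{j\in J_o(\bar z)}\mu_jDg_j(\bar x)=0$, no $\mu_j$ vanishes. Equivalently, any $n$ of these $n+1$ gradients form a basis of $\mathbb R^n$.

**Definition 1** ([2]; [6, Definition 3]). A g.c. point $\bar z$ is a *turning point in negative direction* if $t\le\bar t$ for all g.c. points $(x,t)$ near $\bar z$. It is a *turning point in positive direction* if $t\ge\bar t$ for all of them. A *turning point* is a point of either kind.

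A *branch ending at $\bar z$* is a continuous map $t\mapsto x(t)$ on a nonempty open interval $I$ with endpoint $\bar t$, such that $(x(t),t)\in\Sigma_{gc}$ and $x(t)\to\bar x$ as $t\to\bar t$.

**Jumps**

As recalled in [6, Section 2], jumps are available at turning points of Types 2 and 3. They are also available at a point of Type 4 if $f$ decreases along the local minimizers that run into it (Case I). The situations listed there as having no jump are the following two.

**Definition 2.** A turning point $\bar z$ is *without possibility to jump* if one of these conditions holds:

- **(N5)** $\bar z$ is of Type 5, and the MFCQ is violated at $\bar z$.
- **(N4)** $\bar z$ is of Type 4, and along a branch of local minimizers ending at $\bar z$, the value $f(x(t))$ increases strictly as $t$ approaches $\bar t$ (Case II).

**Note 1.** In [6, Section 2], Cases I and II are described for a branch arriving from $t<\bar t$. In (N4) the branch may lie on either side of $\bar t$, since its side is what has to be determined.

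## 3 Properties of the embedding

Since $c>0$, each $g_j(x,t)$ is nondecreasing in $t$. Hence

$$M(t')\subseteq M(t)\qquad\text{for } t\le t'. \tag{1}$$

**Theorem 1** ([6, Theorem 5]). *Assume (C), and let $P(t)$ be JJT-regular with respect to $(-\infty,1]$. Then each turning point $\bar z=(\bar x,\bar t)$ without possibility to jump is in negative direction.*

*Proof.* **Step 1 (Type 5).** Assume (N5). We first show that $\bar x$ is an isolated point of $M(\bar t)$. Otherwise there are points $x_\nu\in M(\bar t)\setminus\{\bar x\}$ with

$$x_\nu\to\bar x,\qquad \frac{x_\nu-\bar x}{\|x_\nu-\bar x\|}\to\xi\ne0 .$$

For $j\in J_o(\bar z)$ we have $g_j(x_\nu)\le g_j(\bar x)$, and so $Dg_j(\bar x)\xi\le0$. By (5b) these gradients span $\mathbb R^n$, so the inequality is strict for some index $k$. Again by (5b), there is a vector $\eta$ with $Dg_j(\bar x)\eta=-1$ for the $n$ active indices $j\neq k$. For small $\varepsilon>0$, the vector $\xi+\varepsilon\eta$ then satisfies the inequalities of the MFCQ, a contradiction. Thus $M(\bar t)\cap U=\{\bar x\}$ for some neighbourhood $U$ of $\bar x$.

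By (5a) some active constraint depends on $t$, so $m\in J_o(\bar z)$. Let $t>\bar t$. Then $M(t)\cap U\subseteq\{\bar x\}$ by (1), whereas $g_m(\bar x,t)=c(t-\bar t)>0$. Hence $M(t)\cap U=\emptyset$. As g.c. points are feasible, $\bar z$ is in negative direction.

**Step 2 (Type 4).** Assume (N4), and suppose that the turning point $\bar z$ is in positive direction. Then the interval $I$ of the branch lies to the right of $\bar t$. Fix $t\in I$. Every $t'\in I$ with $t'>t$ is farther from $\bar t$ than $t$ is, so (1) and (N4) give

$$x(t')\in M(t')\subseteq M(t),\qquad f(x(t'))<f(x(t)).$$

Since $x(t')\to x(t)$ as $t'\downarrow t$, the point $x(t)$ is not a local minimizer of $P(t)$. This contradicts (N4), so $\bar z$ is in negative direction. ∎

**Remark 1.** The proof does not use the quadratic form of the data, convexity or compactness of the feasible set. Theorem 1 therefore holds for arbitrary $C^3$ functions $f,g_1,\dots,g_m$ of $x$, embedded as above and under the same two hypotheses. The passage to a limiting direction in Step 1 is the usual device for proving first-order sufficient optimality conditions.

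### 3.1 On branches of generalized critical points

The proof of Theorem 1 is complete. A pathfollowing method in $\Sigma_{gc}$ may also follow branches that do not consist of local minimizers. For these, Step 2 has a counterpart in the classical interpretation of a multiplier as a sensitivity (cf. Fiacco [1]).

Call a branch *regular* if it is differentiable and, for each $t\in I$, there are multipliers $\lambda_j(t)$, equal to zero for inactive $j$, with

$$Df(x(t))+\sum_{j=1}^m\lambda_j(t)Dg_j(x(t))=0. \tag{2}$$

Branches of nondegenerate critical points (Type 1) are regular [5].

**Theorem 2.** *Assume (C), and let a regular branch end at a turning point $\bar z$.*

*(a) If $\lambda_m\ge0$ on $I$, as on a branch of stationary points, and $f(x(t))<f(\bar x)$ for some $t\in I$, then $\bar z$ is in negative direction.*

*(b) If $\lambda_m$ has a constant sign $\sigma\in\{1,-1\}$ on $I$, then $\bar z$ is in negative direction if and only if $\sigma\,\big(f(\bar x)-f(x(t))\big)>0$ for one, or equivalently every, $t\in I$.*

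*Proof.* If $j$ is active at $t\in I$, the nonpositive function $\tau\mapsto g_j(x(\tau),\tau)$ has a maximum at $t$. Hence $Dg_j(x(t))\dot x(t)$ equals $0$ if $j<m$, and $-c$ if $j=m$. Multiplying (2) by $\dot x(t)$ gives

$$\frac{d}{dt}f(x(t))=c\,\lambda_m(t).$$

By the mean value theorem, for each $t\in I$ there is a $\tau\in I$ with

$$f(\bar x)-f(x(t))=c\,\lambda_m(\tau)\,(\bar t-t). \tag{3}$$

The turning point $\bar z$ is in negative direction exactly when $I$ lies to the left of $\bar t$. Both assertions now follow from (3). ∎

**Remark 2.** In the notation of [6], the Type 4 argument there ends with the quantity

$$\frac{\big(Df(\bar x)w_x\big)\,w_{u_o}}{\bar u_p\,c},$$

which has to be negative. Here $w$ is tangent to the critical curve, along which $\lambda_m=\bar u_p/u_o$, and $u_o=0$ at $\bar z$. If the quantity is negative, then $f<f(\bar x)$ near $\bar z$ on the half of the curve where $\lambda_m>0$. So Theorem 2(a) covers every point to which that argument applies, whether or not it lies in $\operatorname{cl}\Sigma_{loc}$.

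### 3.2 Illustrative example

The condition on $f$ in (N4) cannot be omitted.

**Example 3.1.** Consider $(P_2)$ with $n=1$, $x^o=\tfrac12$ and

$$f(x)=(x-\tfrac12)^2,\qquad g_1(x)=x-2,\qquad g_2(x)=-x-2,\qquad g_3(x)=1-x^2 .$$

Then $c=\tfrac34$ and $g_3(x,t)=\tfrac14(1+3t)-x^2$. Put $r(t):=\tfrac12\sqrt{1+3t}$. The g.c. points with $t\le1$ are

$$x=\pm2,\qquad x=\tfrac12\quad(t\le0),\qquad x=\pm r(t)\quad(t\ge-\tfrac13).$$

The point $(\tfrac12,0)$ is of Type 2, the point $\bar z=(0,-\tfrac13)$ is of Type 4, and all others are of Type 1. So the embedding is JJT-regular.

The branch of local minimizers $x(t)=-r(t)$ ends at $\bar z$, and $\bar z$ is a turning point in positive direction. In agreement with Theorem 1, a jump is available. The value $f(x(t))=(r(t)+\tfrac12)^2$ decreases towards $\bar z$, and for $-\tfrac13<t<0$, descent from the local maximizer $r(t)$ leads to the minimizer $\tfrac12$.

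**Remark 3.** The example also shows that [6, Remark 3], which excludes jumps at points of Type 4 in $\operatorname{cl}\Sigma_{loc}$, has to be read as a statement about branches arriving from $t<\bar t$.
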